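# Exceptional sets of second-order multiplier rules for nonconvex set-valued optimization problems under the set criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Taa obtained two second-order Fritz John rules for set optimization, a parabolic one and an asymptotic one, under convexity and Lipschitz assumptions. We ask at how many solutions they can fail when both assumptions are dropped. For arbitrary set-valued maps from a Banach space into separable normed spaces, both rules hold at every solution outside a meagre subset of the decision space. For unconstrained problems with two objectives and a separable decision space, we describe the exceptional sets up to countable unions. In measure the two rules differ. The asymptotic rule holds outside a Haar null set in every separable Banach space. For the parabolic rule this is true in dimensions one and two, and false in every infinite-dimensional separable Banach space. In the remaining dimensions we prove it only conditionally on an endpoint Kakeya inequality. Conversely, its validity in all finite dimensions implies the Kakeya conjecture for upper Minkowski dimension.

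**Keywords** Set criterion · Second-order directional derivatives · Fritz John multipliers · Haar null sets · Nikodym sets

**Mathematics Subject Classification** 54C60 · 90C46 · 46G05 · 42B25

## 1 Introduction

Under the set criterion of Kuroiwa [11], feasible points are compared through their whole image sets. Burlică, Durea and Strugariu [4] studied this criterion by means of directional derivatives built on the excess of one set over another. Taa [14] introduced parabolic and asymptotic second-order versions of these derivatives and proved a Fritz John rule for each. Both rules assume that the data are Lipschitzian and that the image of the derivative is convex.

Nonconvex problems have been treated in other ways. García-Castaño and Melguizo-Padial [7] replace linear multipliers by convex processes. Gfrerer, Ye and Zhou [8] obtain second-order conditions for smooth maps and nonconvex constraint sets. Daniilidis and Quincampoix [6] prove a first-order Rademacher theorem for graphical derivatives of certain Lipschitz set-valued maps. We know of no work on the following question.

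*If the convexity assumption in the rules of [14] is deleted, how large can the set of solutions without multipliers be?*

The question suits the set criterion, under which the solutions can fill an open set in a stable way (Example 1). Let $N^2$ and $N''$ be the sets of solutions at which the parabolic and the asymptotic rule fail for some direction. We assume that the image spaces are separable, and we assume no convexity, continuity or measurability of the data. For a Banach decision space $X$ we prove the following.

1. Both $N^2$ and $N''$ are meagre in $X$ (Proposition 1). The convexity assumption itself may fail at every point (Example 2).
2. For unconstrained problems with two objectives, the sets $N^2$ generate the same σ-ideal as the sets having an exterior parabolic cusp at each point. If $X$ is separable, the sets $N''$ generate the same σ-ideal as the Lipschitz hypersurfaces (Proposition 2).
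3. If $X$ is separable, $N''$ is Haar null (Proposition 3). If it is also infinite-dimensional, $N^2$ need not be Haar null, even for a Lipschitz map with compact values in $\mathbb R^2$ (Proposition 4).
4. If $\dim X\le2$, then $N^2$ is Lebesgue null. For $3\le\dim X<\infty$ we obtain this only under the endpoint Kakeya maximal inequality (Proposition 5). A proof for all finite dimensions would imply the Kakeya conjecture for upper Minkowski dimension (Proposition 6).

The main tool is that inclusions between image sets can be composed, so that a chain of short steps between solutions realizes a convex combination of derivatives. Splitting an exceptional set into uniform pieces and concatenating steps is classical for first derivatives of single-valued maps; see [13, 16]. At second order, a step of length $t$ must land within a small multiple of $t^2$ of the piece, in a direction that depends on the starting point. The density theorem does not provide this, and Nikodym's set [12] shows that exact landing can be impossible. We use Córdoba's inequality [5] and share its logarithm among logarithmically many scales.

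Sect. 2 fixes the notation. Sect. 3 deals with chains and Baire category, Sect. 4 with two objectives, and Sect. 5 with measure.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, and $Y\neq\{0\}$ and $Z$ are separable normed spaces. They are ordered by closed convex pointed cones $C\subset Y$ and $Q\subset Z$ with nonempty interiors. We write $\mathbb B$ for a closed unit ball, $|\cdot|$ for the Lebesgue measure of a set, and $e(A,A')=\sup_{y\in A}d(y,A')$ for the excess.

A subset of a separable Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for some fixed Borel probability measure. Such sets are stable under countable unions, and in finite dimension they are the Lebesgue null sets [2, Chap. 6].

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have nonempty values, let $S\subset X$, and put
$$B:=\{x\in S:G(x)\cap-Q\ne\varnothing\}.$$
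A *solution* is a local weak $l$-minimal point of $F$ on $B$. This is a point $x\in B$ such that $F(x)\not\subset F(x')+\operatorname{int}C$ for all $x'\in B$ near $x$. The problem is *unconstrained* if $S=X$ and $Z=\{0\}$.

Put $W:=Y\times Z$, $P:=C\times Q$ and $\Phi(x):=(F(x)\times G(x))+P$. Every solution $x$ satisfies
$$\Phi(x)\not\subset\Phi(x')+\operatorname{int}P\quad\text{for all }x'\in S\text{ near }x. \tag{1}$$
Indeed, such an inclusion forces both $x'\in B$ and $F(x)\subset F(x')+\operatorname{int}C$; see [14, Lemma 2].

The symbol $\sharp$ stands for either $2$ (the parabolic case) or $''$ (the asymptotic case). For $\delta>0$ let
$$\Gamma^2_\delta:=\{(t,t):0<t\le\delta\},\qquad \Gamma''_\delta:=\{(t,s):0<s\le\delta,\ 0<t\le\delta s\}.$$

**Definition 1** (see [14, Definition 6]) Let $x,v,w\in X$ and $a\in W$. The set $D^\sharp_{H_-}\Phi(x,v,a)(w)$ consists of those $b\in W$ such that for each $\varepsilon>0$ there is $\delta>0$ with
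$$e\big(\Phi(x)+ta+tsb,\ \Phi(x+tv+tsu)\big)<\varepsilon ts$$
whenever $(t,s)\in\Gamma^\sharp_\delta$ and $\|u-w\|<\delta$.

**Definition 2** Let $v\in X$ and $a\in-\partial P$. A *$\sharp$-multiplier* for $(x,v,a)$ is a nonzero $\lambda\in W^*$ such that
$$\lambda\ge0\ \text{on }P,\qquad\lambda(a)=0,\qquad\lambda\ge0\ \text{on }D^\sharp_{H_-}\Phi(x,v,a)(X).$$
We denote by $N^\sharp$ the set of solutions $x$ for which some such pair $(v,a)$ has no $\sharp$-multiplier.

**Remark 1** Write $a=(v',v'')$ and $\lambda=(y^*,z^*)$. The product of the derivatives of $F$ and $G$ is contained in the derivative of $\Phi$. Hence the conclusion of [14, Proposition 7] holds, for all critical directions, at every solution outside $N^2$. The conclusion of [14, Proposition 8] holds likewise outside $N''$. We do not even restrict $w$ to a tangent set of $S$. The case $v=0$, $a=0$ gives the first-order rule [14, Corollary 1].

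**Lemma 1** *Suppose that $a\in-\partial P$ and that $(x,v,a)$ has no $\sharp$-multiplier. Then the convex hull of $\mathcal D:=D^\sharp_{H_-}\Phi(x,v,a)(X)$ meets the open convex cone $\Omega:=-\operatorname{int}P-\mathbb R_+a$. Moreover, for each $b\in\Omega$ there are $\varepsilon,\theta>0$ such that*
$$a+s(b+4\varepsilon\mathbb B)\subset-\operatorname{int}P\quad\text{for }0<s\le\theta. \tag{2}$$

*Proof* If $\mathcal D$ were empty, a functional supporting $P$ at $-a$ would be a multiplier. If $\operatorname{conv}\mathcal D$ were nonempty and disjoint from $\Omega$, separation would give $\lambda\ne0$ with $\sup_\Omega\lambda=0\le\inf_{\mathcal D}\lambda$. Then $\lambda\ge0$ on $P$ and $\lambda(-a)\le0$. Since $-a\in P$, this $\lambda$ would again be a multiplier.

Let $b\in-\operatorname{int}P-\kappa a$ with $\kappa\ge0$, and put $\theta=1/(\kappa+1)$. Then $a+\theta b\in-\operatorname{int}P$, so (2) holds for $s=\theta$ and some $\varepsilon$. For smaller $s$, take a convex combination with $a\in-P$. □

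Our positive results say nothing when the solution set is itself small. The following example shows that it need not be small, even with two objectives and many variables.

**Example 1** Let $p_0,\dots,p_m$ be the vertices of a simplex of diameter at most $1$ in $\mathbb R^m$. Put $f_k(x)=\|x-p_k\|^2$, $C=\mathbb R^2_+$ and
$$F(x):=\{(f_k(x)+k,\ f_k(x)-k):0\le k\le m\}.$$
If $x$ lies in the simplex, then $F(x)\subset F(x')+\operatorname{int}C$ forces $f_k(x')<f_k(x)$ for all $k$, which is impossible. So every point of the simplex solves the unconstrained problem.

At an interior point, the values $f_k(x)$ differ by less than $1$, and $0$ is interior to the convex hull of the gradients. These two conditions imply local minimality, and they survive $C^1$-small perturbations of the $f_k$.

## 3 Chains and Baire category

We first reduce the problem to a property of subsets of $X$.

**Definition 3** Let $E\subset X$. Fix $\delta\in(0,1)$, positive weights $\mu_1,\dots,\mu_n$ with sum $1$, and bounded maps $v,w_1,\dots,w_n:E\to X$. A *chain* consists of points $x_0,\dots,x_{n-1}\in E$, an end point $x_n\in X$, and pairs $(t_i,s_i)\in\Gamma^\sharp_\delta$ such that, for $1\le i\le n$,
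$$\|x_i-x_{i-1}-t_iv(x_{i-1})-t_is_iw_i(x_{i-1})\|<\delta t_is_i, \tag{3}$$
$$\Big|\frac{t_is_i}{\sum_jt_js_j}-\mu_i\Big|<\delta. \tag{4}$$
The set $E$ is *$\sharp$-blocked* if, for some choice of these data, no chain ends in $E$.

Subsets of blocked sets are blocked.

**Lemma 2** *The set $N^\sharp$ is a countable union of $\sharp$-blocked sets. For each of them, the data can be chosen so that no chain ends in $S$.*

*Proof* Let $x\in N^\sharp$, and choose $v=v(x)$ and $a=a(x)$ without a multiplier. By Lemma 1 there are $w_i=w_i(x)$ and $b_i\in D^\sharp_{H_-}\Phi(x,v,a)(w_i)$ having a convex combination $b=\sum_{i=1}^n\mu_ib_i\in\Omega$. Since $\Omega$ is open, we may take the weights positive and rational.

Choose a rational $\varepsilon$ as in (2). Take $c_i$ in a fixed countable dense subset of $W$ with $\|c_i-b_i\|\le\varepsilon$, and put $c=\sum\mu_ic_i$. Let $M\ge1$ be an integer bounding the norms of $v$ and the $w_i$. By Definition 1, (2) and (1), there is a rational $\delta\in(0,1)$ such that:

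(a) $\Phi(x)+ta+tsc_i\subset\Phi(x+tv+tsu)+2\varepsilon ts\mathbb B$ whenever $(t,s)\in\Gamma_\delta^\sharp$ and $\|u-w_i\|<\delta$;

(b) $a+s(c+3\varepsilon\mathbb B)\subset-\operatorname{int}P$ for $0<s\le\delta$;

(c) $\Phi(x)\not\subset\Phi(x')+\operatorname{int}P$ whenever $x'\in S$ and $\|x'-x\|\le3nM\delta$;

(d) $\delta\sum\|c_i\|\le\varepsilon$.

Only countably many lists $(n,(\mu_i),(c_i),\varepsilon,M,\delta)$ occur. Let $E\subset S$ be the set of points with a given list.

Suppose that a chain ends in $S$, and put $T=\sum t_is_i$. Applying (a) at $x_0,\dots,x_{n-1}$ in turn gives
$$\Phi(x_0)+\sum_it_ia(x_{i-1})+\sum_it_is_ic_i\subset\Phi(x_n)+2\varepsilon T\mathbb B.$$
By (4) and (d), $\|\sum t_is_ic_i-Tc\|\le\varepsilon T$. Hence, by (b),
$$\Phi(x_0)\subset\Phi(x_n)-\sum_it_i\big(a(x_{i-1})+s_i(c+3\varepsilon\mathbb B)\big)\subset\Phi(x_n)+\operatorname{int}P.$$
But (3) gives $\|x_n-x_0\|\le3nM\delta$, which contradicts (c) at $x_0$. □

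**Proposition 1** *The sets $N^2$ and $N''$ are meagre in $X$.*

*Proof* It suffices to show that a blocked set $E$ is nowhere dense. Suppose that $E$ is dense in an open ball $U$, and take $x_0\in E\c\!\;$ any point of $E$ in $U$. In the parabolic case put $t_i=s_i=\sqrt{\mu_i}\,t$. In the asymptotic case put $t_i=\mu_it$ and $s_i=\delta$. Then (4) holds.

The maps $v$ and $w_i$ are bounded. So for small $t$, the open balls defined successively by (3) all lie in $U$, and we can choose each $x_i$ in $E$. This gives a chain ending in $E$, a contradiction. □

**Corollary 1** *Suppose that $X,Y,Z$ are finite-dimensional and that $F,G,S,C,Q$ are semialgebraic. Then $N^2$ and $N''$ have dimension less than $\dim X$.*

*Proof* These sets are semialgebraic by the Tarski–Seidenberg theorem, and they have empty interior by Proposition 1. □

The next example shows that Proposition 1 does not follow from generic convexity of the derivative.

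**Example 2** Let $X=\mathbb R$, $Y=\mathbb R^4$, $C=\mathbb R^4_+$ and $F(x)=\Sigma-xe_1$, where
$$\Sigma:=\Big\{y:\ y_1\ge\sqrt{y_2^-}+\sqrt{y_3^-},\ y_4\ge0\Big\}.$$
The map $F$ is Lipschitzian. Because of the fourth coordinate, every $x$ solves the unconstrained problem.

The set $\Sigma$ contains $C$ and is stable under addition, so $e(\Sigma+y,\Sigma)=d(y,\Sigma)$. The excess in Definition 1, for $v=1$ and $a=0$, is therefore $d((t+t^2u)e_1+t^2b,\Sigma)$. It follows that, for every $x$,
$$D^2_{H_-}\Phi(x,1,0)(X)=\Big\{b:\sqrt{b_2^-}+\sqrt{b_3^-}\le1,\ b_4\ge0\Big\}.$$
This set is not convex.

Separability of the image space cannot be omitted, even for the first-order rule.

**Example 3** Let $X=\mathbb R$ and $Y=\ell^\infty(\{-1,1\}^{\mathbb R})$ with its positive cone. Put $b_x^\pm(\omega)=-1\pm2\omega(x)$. Let $F(x)$ consist of all sums $\sum_{i=1}^n(x_i-x_{i-1})b^\pm_{x_{i-1}}$, with arbitrary signs, $n\ge0$ and $x_0<\dots<x_n=x$.

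Each such sum is nonnegative at some $\omega$, and $0\in F(x)$. So every $x$ is a solution. For $t>0$ we have $F(x)+tb_x^\pm\subset F(x+t)$, whence $b_x^\pm\in D^\sharp_{H_-}\Phi(x,0,0)(1)$. Since $b_x^++b_x^-\in-\operatorname{int}C$, no point has a multiplier for $(v,a)=(0,0)$.

## 4 Exceptional sets for two objectives

**Definition 4** A set $E\subset X$ is a *cusp set* if there are $\delta>0$ and maps $v,w:E\to X$ such that
$$d\big(x+tv(x)+t^2w(x),E\big)\ge\delta t^2\quad\text{for all }x\in E,\ 0<t\le\delta.$$
A *Lipschitz hypersurface* is a set $\{z+\varphi(z)h:z\in X_0\}$, where $X_0$ is a closed hyperplane through $0$, $h\notin X_0$, and $\varphi:X_0\to\mathbb R$ is Lipschitzian.

**Proposition 2** *Consider unconstrained problems with $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.*

*(i) For every $F$, the set $N^2$ is a countable union of cusp sets. If $X$ is separable, then $N''$ is covered by countably many Lipschitz hypersurfaces.*

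*(ii) Every nonempty cusp set is contained in $N^2$ for some Lipschitzian $F$ with compact values. Every Lipschitz hypersurface is contained in $N''$ for some such $F$.*

*Proof* (i) By Lemma 1 and Carathéodory's theorem, $\Omega$ meets a triangle, possibly degenerate, with vertices in $\mathcal D$. Moving in the direction $-(1,1)$ keeps us in $\Omega$ and leads to a side of the triangle. So we may take $n=2$ in Lemma 2.

Let $E$ be one of the resulting pieces. Since $S=X$, no chain exists at all. A sufficiently short first step that lands in $E$ could always be completed by a second step satisfying (3) and (4). Hence there is no such first step. In the parabolic case, this says that $E$ is a cusp set.

In the asymptotic case take $s_1=\delta$ and $h(x)=v(x)+\delta w_1(x)$. For some $t_0>0$ we obtain
$$d(x+th(x),E)\ge\delta^2t\quad\text{for }x\in E,\ 0<t\le t_0.$$
In particular $\|h(x)\|\ge\delta^2$. Put $\eta=\delta^2/4$. Split $E$ into countably many parts of diameter less than $\eta t_0$, on each of which $h(x)$ is within $\eta$ of a fixed vector $h$.

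No difference of two points of one part has the form $t(h+z)$ with $t>0$ and $\|z\|\le\eta$. For $t\le t_0$ this follows from the last display, and for $t>t_0$ from the bound on the diameter. Thus, if such a difference is written as $\alpha h+z$ with $z$ in a fixed closed hyperplane complementary to $h$, then $\eta|\alpha|\le\|z\|$. The part is therefore a Lipschitz graph, and it extends to a Lipschitz hypersurface.

(ii) Given $E$, put
$$V:=\{r(1,-2),\ r(-2,1):0\le r\le1\},\qquad F(x):=d(x,E)\,V.$$
This map is Lipschitzian and compact-valued. If $x\in E$, then $F(x)=\{0\}$. Such an $x$ is a solution, because $V\cap-\operatorname{int}C=\varnothing$.

Let $E$ be a cusp set and $x\in E$. For $\|u-w(x)\|\le\delta/2$ and $0<t\le\delta$ we have $d(x+tv(x)+t^2u,E)\ge\delta t^2/2$. Hence both
$$\tfrac\delta2(1,-2)\quad\text{and}\quad\tfrac\delta2(-2,1)$$
belong to $D^2_{H_-}\Phi(x,v(x),0)(w(x))$. Their sum lies in $-\operatorname{int}C$, so $x\in N^2$.

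For a Lipschitz hypersurface there is $\delta>0$ with $d(x+th,E)\ge\delta t$ for all $x\in E$ and $t>0$. The same argument applies with $v=0$ and $w=h$. □

**Remark 2** The maps in (ii) also violate the conclusions of [14] in their original form. The two vectors belong to the derivative of $F$ itself. Moreover, the constraint $G\equiv\mathbb R$ with $Q=\mathbb R_+$ changes no solution and forces $z^*=0$.

The two families in Proposition 2 differ already in the plane.

**Example 4** Suppose that $|\varphi(\alpha)-\varphi(\beta)|\le|\alpha-\beta|^{1/2}$ for all real $\alpha,\beta$. The graph of $\varphi$ is a cusp set, with $v=(0,1)$, $w=0$ and $\delta=1/4$. Such a graph can have Hausdorff dimension greater than $1$ [3]. Thus $\dim_HN^2>1$ is possible for two objectives on $\mathbb R^2$, whereas $\dim_HN''\le1$ always holds for these problems.

## 5 Measure of the exceptional sets

We begin with the asymptotic rule. The next lemma is a directional porosity argument of the kind used in [13].

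**Lemma 3** *Let $X$ be separable, $E\subset X$, $h_1,\dots,h_n:E\to X$ and $\eta,t_0>0$. Suppose that there are no $t\in(0,t_0]$ and $x_0,\dots,x_n\in E$ with*
$$\|x_i-x_{i-1}-th_i(x_{i-1})\|<3\eta t\quad(1\le i\le n).$$
*Then $E$ is Haar null.*

*Proof* After a countable splitting, each $h_i(x)$ is within $\eta$ of a fixed vector $\bar h_i$. Put $k_0=0$ and $k_i=\bar h_1+\dots+\bar h_i$.

Let $x\in\operatorname{cl}E$ and $0<t\le t_0$. Then $d(x+tk_i,E)\ge\eta t$ for some $i\ge1$. Otherwise we could choose $x_i\in E$ within $\eta t$ of $x+tk_i$ for $0\le i\le n$, contrary to the hypothesis. So $\operatorname{cl}E$ is the union of the Borel sets
$$E_i:=\Big\{x\in\operatorname{cl}E:\limsup_{t\downarrow0}t^{-1}d(x+tk_i,E)\ge\eta\Big\}.$$
If $k_i=0$, then $E_i$ is empty. Otherwise, the intersection of $E_i$ with any line parallel to $k_i$ has no density point and is therefore null in that line. Hence $E_i$ is Haar null. □

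**Proposition 3** *If $X$ is separable, then $N''$ is Haar null.*

*Proof* Let $E$ be a $''$-blocked set. Take $t_i=\mu_it$ and $s_i=\delta$ in Definition 3. Then Lemma 3 applies with $h_i=\mu_i(v+\delta w_i)$, $3\eta=\delta^2\min_i\mu_i$ and $t_0=\delta^2$. Lemma 2 completes the proof. □

The parabolic rule behaves differently. In the following construction, each pair of coordinates focuses the lines during one short time interval, as in the classical constructions of Besicovitch sets.

**Proposition 4** *Every infinite-dimensional separable Banach space $X$ contains a closed cusp set that is not Haar null. Consequently, $N^2$ is not Haar null for some Lipschitzian $F:X\rightrightarrows\mathbb R^2$ with compact values.*

*Proof* A normalized basic sequence and the Hahn–Banach theorem give a biorthogonal system $(e_k,f_k)$ with $\|e_k\|=1$ and $\|f_k\|\le\kappa$. Give $\mathbb R^2$ the maximum norm, and put
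$$\pi_j(x)=(f_{2j-1}(x),f_{2j}(x)),\qquad\iota_j(\alpha,\beta)=\alpha e_{2j-1}+\beta e_{2j}.$$
Define
$$\eta_j=\tfrac14j^{-2/3},\qquad t_1=1,\qquad t_{j+1}=(1-\eta_j)t_j,\qquad r_j=t_j^2/\eta_j.$$
The sequence $t_j$ decays faster than every power of $j$, so $\sum r_j\le\sum r_j/t_j<\infty$. Consider the closed set
$$E:=\{x\in X:d(\pi_jx,r_j\mathbb Z^2)\ge t_j^2\ \text{for all }j\}.$$

For $x\in E$ choose $q_j\in\pi_jx+r_j\mathbb Z^2$ with $\|q_j\|\le r_j/2$, and put $v(x)=-\sum_j\iota_j(q_j)/t_j$. Let $t\in[t_{j+1},t_j]$. Modulo $r_j\mathbb Z^2$, the vector $\pi_j(x+tv(x))$ equals $(1-t/t_j)q_j$, whose norm is at most $t_j^2/2$. Hence
$$d(x+tv(x),E)\ge t^2/(2\kappa),$$
and $E$ is a cusp set.

Let $\zeta=\sum_j\iota_j(\zeta_j)$, where the $\zeta_j$ are independent and uniformly distributed on $[0,r_j]^2$. For every $x\in X$, the event $x+\zeta\in E$ has probability $\prod_j(1-4\eta_j^2)>0$. By Fubini's theorem, every Borel probability measure gives positive mass to some translate $E-\zeta$. So $E$ is not Haar null. The last assertion follows from Proposition 2 (ii). □

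We turn to $X=\mathbb R^m$, with the Euclidean norm. For $m\ge2$, consider the following endpoint Kakeya inequality.

$(K_m)$ *There is a constant $c_m$ such that, for $0<\rho\le1/2$, every family of tubes $T\subset\mathbb R^m$ of length $1$ and radius $\rho$ with $\rho$-separated directions satisfies*
$$\int\Big(\sum_T\mathbf 1_T\Big)^{m/(m-1)}\le c_m\log(1/\rho).$$

The statement $(K_2)$ is Córdoba's inequality [5]. It follows from the fact that two tubes at an angle comparable to $j\rho$ overlap in area $O(\rho/j)$. We do not prove $(K_m)$ for $m\ge3$, and we know of no published proof.

The next lemma shows that one logarithm pays for all scales together. Its projective change of variables is standard; compare [9] and the single-scale estimate for Nikodym sets in [1].

**Lemma 4** *Assume $(K_m)$, and put $k=m-1$ and $p=m/k$. Let $E\subset\mathbb R\times\mathbb R^k$ be compact, let $u:E\to\mathbb R^k$ be Borel, and let $\gamma\in(0,1]$. For $\sigma,r>0$ define a function on $\mathbb R^m$ by*
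$$g_{\sigma,r}(\tau+\sigma,z):=r^{-k}\big|\{y:(\tau,y)\in E,\ \|z-y-\sigma u(\tau,y)\|\le r\}\big|.$$
*Then, as $\rho\downarrow0$,*
$$\int_\rho^1\|g_{\sigma,\gamma\sigma^2}\|_p^p\,\frac{d\sigma}\sigma=O(\log(1/\rho)). \tag{5}$$

*Proof* Fix $\tau$, let $A$ be the corresponding section of $E$, and write $u(y)$ for $u(\tau,y)$. For $y\in A$ let
$$T_y:=\{(\sigma',z'):0\le\sigma'\le1,\ \|z'-\rho u(y)-\sigma'y\|\le\rho^2\},$$
and put $\Psi:=\rho^{-2k}\int_A\mathbf 1_{T_y}\,dy$.

The function $\Psi$ is the average, over $y_0\in[0,\rho^2)^k$, of the sums of $\mathbf 1_{T_y}$ over $y\in A\cap(y_0+\rho^2\mathbb Z^k)$. The set $T_y$ has direction $(1,y)$, and $A$ is bounded. So each of these sums is dominated by a bounded number of sums to which $(K_m)$ applies with radius $\rho^2$. By Jensen's inequality, $\int\Psi^p=O(\log(1/\rho))$, uniformly in $\tau$.

For $\sigma\in[\rho,1]$ substitute $\sigma'=\rho/\sigma$ and $z'=\sigma'z$. Then
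$$g_{\sigma,\rho\sigma}(\tau+\sigma,z)=(\sigma')^k\,\Psi(\sigma',z'),\qquad dz\,\frac{d\sigma}{\sigma}=(\sigma')^{-k-1}\,dz'\,d\sigma'.$$
Since $kp=k+1$, the powers of $\sigma'$ cancel. Integrating in $\tau$ gives
$$\int_\rho^1\|g_{\sigma,\rho\sigma}\|_p^p\,\frac{d\sigma}\sigma=O(\log(1/\rho)). \tag{6}$$

If $r\le r'$, then $g_{\sigma,r'}$ is at most a dimensional constant times the average of $g_{\sigma,r}$ over balls of radius $2r'$ in the variable $z$. Hence $\|g_{\sigma,r'}\|_p=O(\|g_{\sigma,r}\|_p)$. Since $\gamma\rho\sigma\le\gamma\sigma^2$ for $\sigma\ge\rho$, (5) follows from (6) applied with $\gamma\rho$ in place of $\rho$. □

**Proposition 5** *Let $X=\mathbb R^m$. If $m\le2$, then $N^2$ is Lebesgue null. If $m\ge3$, the same conclusion holds provided that $(K_m)$ is true.*

*Proof* By Lemma 2, it suffices to show that a $2$-blocked set $E$ is null. If $E\subset\mathbb R$ is blocked, then so is $E\times[0,1]$. We may thus suppose that $m\ge2$ and that $(K_m)$ holds.

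*Step 1: normalization.* The part of $E$ where $v=0$ is null. To see this, take $t_i=s_i=\sqrt{\mu_it}$ and apply Lemma 3 with $h_i=\mu_iw_i$.

Split the rest into countably many parts, and permute or reflect coordinates on each part. We may then assume that $E$ is bounded and that
$$v(x)=\alpha(x)(1,u(x)),\qquad 0<\alpha_0^2\le\alpha(x)^2\le(1+\delta/2)\alpha_0^2,\qquad\alpha(x)>0,$$
with $u$ bounded. Fix $\gamma\in(0,1]$ with $3\gamma\le\delta/(2\alpha_0^2)$. After a further splitting, $\|w_i(x)/\alpha(x)^2-\bar w_i\|\le\gamma$ for fixed vectors $\bar w_i$.

Put $\sigma_i=\sqrt{\mu_i}\,\sigma$. We claim that for small $\sigma>0$ there are no $x_0,\dots,x_n\in E$ with
$$\|x_i-x_{i-1}-\sigma_i(1,u(x_{i-1}))-\sigma_i^2\bar w_i\|<2\gamma\sigma_i^2\quad(1\le i\le n). \tag{7}$$
Indeed, the numbers $t_i=s_i=\sigma_i/\alpha(x_{i-1})$ would satisfy (4). They would also satisfy (3), because $3\gamma\sigma_i^2\le\delta t_i^2$.

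Now replace $E$ by its closure. Replace $u(x)$ by the lexicographically least vector over $x$ in the closure of the graph of $u$. The inequalities (7) are strict, so the claim remains true. Thus we may assume that $E$ is compact and that $u$ is bounded and Borel.

*Step 2: choice of scales.* Write $g_i=g_{\sigma_i,\gamma\sigma_i^2}$. By (5),
$$\int_\rho^1\sum_i\|g_i\|_p^p\,\frac{d\sigma}\sigma=O(\log(1/\rho)).$$
Hence there is a sequence of values $\sigma\downarrow0$ along which all the norms $\|g_i\|_p$ are bounded by a constant $L$. We consider only these values.

*Step 3: construction of a chain.* Suppose that $|E|>0$. For $x\in E$ consider the $(m-1)$-dimensional disc
$$\Delta_i(x):=x+\sigma_i(1,u(x))+\sigma_i^2\bar w_i+\{0\}\times\gamma\sigma_i^2\mathbb B.$$
All these discs lie in a neighborhood $U_\sigma$ of $E$ of radius $O(\sigma)$. Since $E$ is compact, $|U_\sigma\setminus E|\to0$.

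Put $E_n=E$. Going backwards, let $E_{i-1}$ be the Borel set of those $x\in E$ for which $\Delta_i(x)\cap E_i$ has positive $(m-1)$-dimensional measure. If $x\in E\setminus E_{i-1}$, then almost all of $\Delta_i(x)$ lies in $U_\sigma\setminus E_i$. Let $\omega$ be the volume of the unit ball of $\mathbb R^{m-1}$. Fubini's theorem and Hölder's inequality give
$$\omega\,|E\setminus E_{i-1}|\le\int_{(U_\sigma\setminus E_i)-\sigma_i^2\bar w_i}g_i\le L\big(|U_\sigma\setminus E|+|E\setminus E_i|\big)^{1/m}.$$
By downward induction, $|E\setminus E_i|\to0$ for every $i$. So $E_0\ne\varnothing$ for small $\sigma$. Choose $x_0\in E_0$, and then successively $x_i\in\Delta_i(x_{i-1})\cap E_i$. These points satisfy (7), a contradiction. □

**Remark 3** (a) If $u$ is constant, the norms $\|g_i\|_p$ are bounded without any Kakeya inequality. So in every finite dimension, for each fixed $v$, the solutions without a $2$-multiplier for some pair $(v,a)$ form a null set. The difficulty comes only from the dependence of $v$ on $x$.

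(b) Propositions 2 (ii) and 5 show that every planar cusp set is null. Thus the punctured lines that avoid Nikodym's set [12] cannot be thickened to parabolic cusps on a subset of positive measure.

Our last result shows that some result of Kakeya strength is unavoidable. The passage to Cartesian powers and the exchange of position and direction are taken from Keleti's argument in [9].

**Proposition 6** *Suppose that $N^2$ is Lebesgue null for every $m$ and every unconstrained problem with a Lipschitzian compact-valued $F:\mathbb R^m\rightrightarrows\mathbb R^2$ and $C=\mathbb R^2_+$. Then, for every $k$, each bounded set $K\subset\mathbb R^k$ containing a unit segment in every direction has upper Minkowski dimension $k$.*

*Proof* Let $K$ be a counterexample. By Proposition 2 (ii), it suffices to construct a cusp set of positive measure in some $\mathbb R^m$.

Dilate $K$ and replace it by a high Cartesian power, changing $k$ accordingly. We may then assume two things:

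- for $0<\rho<1$, the set $K$ is covered by $O(\rho^{2-k})$ balls of radius $\rho$;
- for each $b\in[0,1]^k$ there is $a(b)$ with $a(b)+[0,1]b\subset K$.

Put $\varepsilon=1/(4k+2)$, and choose an integer $q$ with $R:=(1+\varepsilon)^q\ge1+k/\varepsilon$. For small $\rho_0>0$ and $j\ge0$ define
$$\rho_j=\rho_0^{(1+\varepsilon)^j},\qquad r_j=\rho_j^{1+2\varepsilon}.$$
The constants below depend neither on $j$ nor on $\rho_0$.

For $y\in[0,1]^k$, let $b_j(y)$ be the coordinatewise fractional part of $y/r_j$. Let $v_j(y)$ be a point of $\rho_j\mathbb Z^k$ nearest to $\rho_j^\varepsilon a(b_j(y))$. Then $\|v_j\|=O(\rho_j^\varepsilon)$, and $v_j$ takes at most $\rho_j^{-k}$ values if $\rho_0$ is small. For $0\le l<q$ put
$$V_l:=\sum_{j\equiv l\ (\mathrm{mod}\ q)}v_j.$$

Fix $j$, let $l$ be its residue, and consider
$$A_j:=\{y+tV_l(y):y\in[0,1]^k,\ \rho_{j+1}\le t\le\rho_j\}.$$
For such $t$ we have $t\rho_j^\varepsilon\ge r_j$, and therefore
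$$y+t\rho_j^\varepsilon a(b_j(y))\in r_j\mathbb Z^k+t\rho_j^\varepsilon K.$$
The terms of $V_l$ after $v_j$ have sum $O(\rho_j^{R\varepsilon})=O(\rho_j)$. The sum of the terms before $v_j$ takes at most $\rho_j^{-k/(R-1)}\le\rho_j^{-\varepsilon}$ values. Hence a point of $A_j$ is determined up to $O(\rho_j^2)$ by the following data:

- a point of $r_j\mathbb Z^k\cap[0,1]^k$, with $O(r_j^{-k})$ choices;
- the value of $t$ up to $\rho_j^2$, with $O(\rho_j^{-1})$ choices;
- the sum of the earlier terms, with at most $\rho_j^{-\varepsilon}$ choices;
- a point of $K$ up to $\rho_j$, with $O(\rho_j^{2-k})$ choices.

The open $\rho_j^2$-neighborhood $U_j$ of $A_j$ therefore has measure
$$O\big(\rho_j^{2k}\,r_j^{-k}\,\rho_j^{-1-\varepsilon}\,\rho_j^{2-k}\big)=O\big(\rho_j^{1-(2k+1)\varepsilon}\big)=O(\rho_j^{1/2}).$$
For small $\rho_0$, the compact set $E_0:=[0,1]^k\setminus\bigcup_jU_j$ thus has positive measure.

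Let $E:=E_0^q\subset\mathbb R^{kq}$. For $x=(y_0,\dots,y_{q-1})\in E$ put $v(x):=(V_0(y_0),\dots,V_{q-1}(y_{q-1}))$. Every $t\in(0,\rho_0]$ lies in some interval $[\rho_{j+1},\rho_j]$. One component of $x+tv(x)$ then belongs to $A_j$, so
$$d(x+tv(x),E)\ge\rho_j^2\ge t^2.$$
Thus $E$ is a cusp set of positive measure. □

**Remark 4** The conclusion of Proposition 6 is a theorem of Wang and Zahl [15] for $k=3$. A proof for all $k$, by way of local smoothing, is reported in [10]. We use neither. The usual Kakeya maximal estimate has $\rho^{-\varepsilon}$ in place of the logarithm in $(K_m)$, and this is too weak for Step 2 of Proposition 5.

## 6 Conclusion

For separable image spaces, the second-order Fritz John rules of [14] need neither convexity nor Lipschitz continuity outside a meagre subset of the decision space. For unconstrained problems with two objectives, the exceptional sets are described by parabolic cusps for one rule and, in separable spaces, by Lipschitz hypersurfaces for the other.

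Measure distinguishes the two derivatives. The asymptotic rule holds almost everywhere in every separable Banach space. The parabolic rule does so in dimensions one and two, and need not do so in infinite dimension. In finite dimensions $m\ge3$, our almost everywhere statement for the parabolic rule remains conditional on $(K_m)$.

## References

1. Altaf, I.: On the measure of neighborhoods of Kakeya and truncated Nikodym sets. arXiv:2611.30622 (2026)
2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
3. Besicovitch, A.S., Ursell, H.D.: Sets of fractional dimensions (V): on dimensional numbers of some continuous curves. J. London Math. Soc. **12**, 18–25 (1937)
4. Burlică, M., Durea, M., Strugariu, R.: New concepts of directional derivatives for set-valued maps and applications to set optimization. Optimization **72**(4) (2023)
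5. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. **99**, 1–22 (1977)
6. Daniilidis, A., Quincampoix, M.: Extending Rademacher theorem to set-valued maps. arXiv:2212.06690 (2022)
7. García-Castaño, F., Melguizo-Padial, M.Á.: Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186 (2026)
8. Gfrerer, H., Ye, J.J., Zhou, J.: Second-order optimality conditions for non-convex set-constrained optimization problems. arXiv:1911.04076 (2019)
9. Keleti, T.: Are lines much bigger than line segments? Proc. Amer. Math. Soc. **144**, 1535–1541 (2016)
10. Kulkarni, N.: A Kakeya estimate for sticky sets using a planebrush. arXiv:2611.41538 (2026)
11. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
12. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
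13. Preiss, D., Zajíček, L.: Directional derivatives of Lipschitz functions. Israel J. Math. **125**, 1–27 (2001)
14. Taa, A.: Second-order optimality conditions for set-valued optimization problems under the set criterion. Positivity **28**, 47 (2024)
15. Wang, H., Zahl, J.: Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655 (2025)
16. Zajíček, L.: Gâteaux and Hadamard differentiability via directional differentiability. J. Convex Anal. **21**, 703–713 (2014)
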